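# A Short Proof of the Mean-Field Stability Condition of ICA-FX for Multi-Class Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This study gives a short proof of Kwak's stability theorem for ICA-FX, a feature extraction method that adds class labels to independent component analysis (ICA). The theorem concerns the averaged learning rule near a separating point of the linear mixing model. For sufficiently regular, nondecreasing activation functions, it states that the moment conditions of standard ICA also make ICA-FX locally asymptotically stable. Weights that give identical outputs have to be identified, because the class code is redundant. The original proof expands the learning rule entry by entry and then treats three cases. We replace these steps by one identity: the Hessian of the expected negative log likelihood is that of standard ICA plus a weighted sum of squares due to the labels. The proof is self-contained and does not require the optimal label weights to be nonzero.

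*Key words:* ICA, ICA-FX, feature extraction, local stability, Hessian

## 1 Introduction

Independent component analysis is often carried out by gradient learning rules, such as the Infomax algorithm [1] and its extension to sub- and super-Gaussian sources [2]. Such a rule is useful only if the separating solution attracts the weights around it.

For standard ICA this question is well understood. Amari, Chen and Cichocki [3] obtained the stability conditions from the Hessian of the likelihood in the relative coordinates $dW\,W^{-1}$, where it splits into blocks of size one and two. Relative coordinates and this block structure also appear in [4] [5] [6]. Cardoso [7] expressed stability through the nonlinear moments $\kappa_i$, and Forré [8, Theorem 7.20] has recently given a detailed treatment of the mean dynamics. These analyses do not involve class labels.

Kwak and Choi [9] studied ICA-FX, in which a binary label is fed to some of the outputs of an ICA network. Kwak [10] extended the method to multi-class problems and showed that the usual conditions on $\kappa_i$ still give local stability. This is not a special case of the results above, since the feature weights follow a natural gradient while the label weights follow an ordinary gradient, and the two are coupled.

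However, the proof in [10], which follows [9] and is the only one we know for the multi-class theorem, is laborious. It divides each label weight by its optimal value, which must therefore be nonzero, and introduces learning rates that depend on time and on the entry. It then expands the averaged rule in four formulas and checks positivity separately on three ranges of indices.

In this paper, the Hessian method of [3] is applied to both sets of weights at once. The method is theirs, and the derivation of the rule from a likelihood is in [10]. Our contribution is to write a perturbation in terms of the change it causes in the *outputs*. The coupling then disappears from the Hessian, and the rescaling, the entrywise expansion and the case analysis all become unnecessary. As in [10], the result concerns the averaged rule under the exact mixing model, with differentiation under the expectation permitted. The monotonicity assumed there is weakened to a moment inequality, and weights with identical outputs are identified.

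Section 2 recalls the algorithm, and Section 3 states the theorem and a refinement of it. Two examples are examined in Section 4, and Section 5 concludes. The whole proof of the theorem is Appendix A.

## 2 Review of ICA-FX

We use the model of [10]. The label is coded by a zero-mean random vector $\boldsymbol c\in\mathbb R^{N_c}$ taking finitely many values.

**(Mixing)** The observation is

$$\boldsymbol x=A\boldsymbol s+B\boldsymbol c, \tag{1}$$

where $A\in\mathbb R^{N\times N}$ is nonsingular. The sources $s_1,\dots,s_N$ have zero means and finite variances, and $s_1,\dots,s_N,\boldsymbol c$ are mutually independent.

**(Unmixing)** The features and the outputs are

$$\boldsymbol f=W\boldsymbol x,\qquad \boldsymbol u=W\boldsymbol x+V\boldsymbol c. \tag{2}$$

Only the first $M$ rows of $V$ may be nonzero, where $1\le M\le N$. The first $M$ components of $\boldsymbol f$ form the extracted feature vector $\boldsymbol f_a$.

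**(Learning)** Let $\boldsymbol\varphi(\boldsymbol u)=[\varphi_1(u_1),\dots,\varphi_N(u_N)]^T$ be the vector of activation functions. Let $J$ be the diagonal matrix with $M$ ones followed by $N-M$ zeros. With learning rates $\mu_1,\mu_2>0$, the rule is

$$\Delta W=\mu_1[I-\boldsymbol\varphi(\boldsymbol u)\boldsymbol f^T]W,\qquad \Delta V=-\mu_2J\boldsymbol\varphi(\boldsymbol u)\boldsymbol c^T. \tag{3}$$

We write $\theta=(W,V)$ and call $h(\theta)=E\{(\Delta W,\Delta V)\}$ the mean field. The separating point is $\theta^*=(W^*,V^*)$ with

$$W^*=\Lambda\Pi A^{-1},\qquad V^*=-W^*B, \tag{4}$$

where $\Lambda$ is a nonsingular diagonal matrix and $\Pi$ is a permutation matrix. At this point the output is $\boldsymbol e=\Lambda\Pi\boldsymbol s$.

## 3 Local stability of ICA-FX for multi-class problems

In [7] [10], a stochastic rule is judged stable from the derivative of its mean field. We work with the same derivative, and also deduce convergence of the averaged dynamics. Like [10], we make no claim about individual sample paths.

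> **(Problem statement)** Find conditions under which $\theta^*$ is locally asymptotically stable for the *flow* $\dot\theta=h(\theta)$ and for the *iteration* $\theta^{(t+1)}=\theta^{(t)}+h(\theta^{(t)})$.

The answer involves the moments

$$\sigma_i^2=E\{e_i^2\},\qquad a_i=E\{\dot\varphi_i(e_i)\},\qquad b_i=1+E\{\dot\varphi_i(e_i)e_i^2\},$$

$$\kappa_i=a_i\sigma_i^2-E\{\varphi_i(e_i)e_i\}. \tag{5}$$

**(Assumptions)** The following hold for every $i$.

1. The last $N-M$ rows of $V^*$ vanish, and $E\{\varphi_i(e_i)e_i\}=1$. In particular, $1+\kappa_i=a_i\sigma_i^2$.
2. The function $\varphi_i$ is differentiable, and $a_i,b_i$ are finite. As functions of $\theta$, the expectations $E\{\boldsymbol\varphi(\boldsymbol u)\boldsymbol x^T\}$ and $E\{\boldsymbol\varphi(\boldsymbol u)\boldsymbol c^T\}$ are continuous near $\theta^*$ and differentiable at $\theta^*$, with the derivative taken under the expectation.
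3. $b_i>0$.

These assumptions cover the setting of [10]. The first says that $\theta^*$ is an admissible weight and fixes the scale $\Lambda$ as stationarity requires. The second spells out the regularity implicit in the first-order expansion of [10]. The third follows from $\dot\varphi_i\ge0$, which is assumed in the appendix of [10], and Section 4.1 shows that it cannot be omitted. The extended Infomax functions $\varphi_i(t)=t\pm\tanh t$ have $0\le\dot\varphi_i\le2$, so they satisfy Assumption 3 and, by dominated convergence, Assumption 2.

**(Redundant weights)** One convention is needed that is not stated in [10]. The entries of the 1-out-of-$N_c$ code have a constant sum, so after centering and scaling they obey a linear relation $\boldsymbol\tau^T\boldsymbol c=0$ with $\boldsymbol\tau\ne0$. Adding a multiple of $\boldsymbol\tau^T$ to a row of $V$ changes neither $\boldsymbol u$ nor $h$. Stationary points are therefore not isolated, and asymptotic stability can hold only up to such changes.

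Let $\mathcal C$ be the span of the values that $\boldsymbol c$ takes with positive probability, and put

$$\mathcal T=\{(S,T)\in\mathbb R^{N\times N}\times\mathbb R^{N\times N_c}:\ JT=T,\ \text{every row of }T\text{ lies in }\mathcal C\}.$$

The updates (3) lie in $\mathcal T$. The components of the rows of $V$ orthogonal to $\mathcal C$ never move and have no effect, so every trajectory is a translate of one in $\theta^*+\mathcal T$. We call $\theta^*$ *locally exponentially stable* if there are constants $C$ and $\rho<1$ such that

$$\|\theta^{(t)}-\theta^*\|\le C\rho^t\|\theta^{(0)}-\theta^*\|$$

whenever $\theta^{(0)}\in\theta^*+\mathcal T$ is close enough to $\theta^*$. From any nearby start, the weights then remain near $\theta^*$, with $W\to W^*$ and $V\boldsymbol c\to V^*\boldsymbol c$. For a code without redundancy this is the usual definition.

The idea of the proof is as follows. The mean field is the gradient of the expected log likelihood multiplied by a positive definite operator, so only the sign of a Hessian matters. This sign may be checked in any coordinates. We write the change of the output as $X\boldsymbol e+Y\boldsymbol c$, and independence removes every cross term between $X$ and $Y$.

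**Theorem** (Kwak [10]): Under Assumptions 1–3, $\theta^*$ is a stationary point of the mean field. Suppose that

$$1+\kappa_i>0\quad\text{for all }i,\qquad(1+\kappa_i)(1+\kappa_j)>1\quad\text{for all }i\ne j. \tag{6}$$

Then all eigenvalues of the derivative of $h$ at $\theta^*$ on $\mathcal T$ are real and negative. The point $\theta^*$ is locally exponentially stable for the flow with any $\mu_1,\mu_2>0$, and for the iteration whenever $\max(\mu_1,\mu_2)$ is sufficiently small. In particular, these conclusions hold if $\kappa_i>0$ for all $i$.

*Proof:* Given in Appendix A.

Note that [10] imposes the product inequality for all $i,j$, whereas (6) needs it only for distinct indices. No condition is placed on the entries of the first $M$ rows of $V^*$ or on the ratio $\mu_1/\mu_2$.

The same calculation shows more exactly how the $\kappa_i$ govern stability. The following refinement is not used in the proof of the Theorem.

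**Proposition:** Let Assumptions 1–3 hold, with $1+\kappa_i>0$ for all $i$. Let $\Sigma_a$ be the covariance matrix of $\boldsymbol f_a$ at $\theta^*$, and define

$$\gamma_{ij}=(1+\kappa_i)(1+\kappa_j)-1\qquad(i<j\le M\ \text{ or }\ M<i<j),$$

$$G_k=(1+\kappa_k)\Sigma_a-\operatorname{diag}\Big(\frac{\sigma_m^2}{1+\kappa_m}\Big)_{m\le M}\qquad(k>M). \tag{7}$$

If every $\gamma_{ij}$ is positive and every $G_k$ is positive definite, the conclusions of the Theorem hold. If some $\gamma_{ij}$ is negative or some $G_k$ has a negative eigenvalue, $\theta^*$ is unstable for the flow.

*Proof:* Given in Appendix B.

## 4 Examples

The two examples below concern the roles of Assumption 3 and of condition (6).

### 4.1 A Non-Monotone Activation Function

Take $N=M=1$, $A=\Lambda=1$ and $B=0$. Let $e$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and let $\varphi(t)=10t-13t^3+5t^5$. Assumptions 1 and 2 hold, and $\kappa=\frac12>0$, but $b=-1$.

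The line $V=0$ is invariant, and the flow on it is $\dot W=\mu_1[1-\frac12W\varphi(W)]W$. The right side has derivative $\mu_1>0$ at $W=1$, so the separating point is unstable. Thus positivity of the $\kappa_i$ alone is not enough for arbitrary activation functions.

### 4.2 Two Gaussian Sources

Take $N=2$, $M=1$ and $\varphi_i(t)=t$, and let $e_1,e_2$ be standard Gaussian. Then $\kappa_1=\kappa_2=0$, so (6) fails. Since $f_1=e_1-(V^*\boldsymbol c)_1$, equation (7) gives $G_2=E\{(V^*\boldsymbol c)_1^2\}$. By the Proposition, $\theta^*$ is stable as soon as the class means of $f_1$ are not all equal. Hence (6) is not necessary for ICA-FX.

## 5 Conclusions

We have given a short proof of the mean-field stability theorem for multi-class ICA-FX, under Assumptions 1–3 and up to redundant weights. Under condition (6), the labels add only nonnegative terms to the Hessian form of standard ICA. This explains why the conditions of standard ICA remain sufficient, whatever the number of classes, the coding scheme and the number of extracted features.

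## A Proof of the Theorem

Give $\mathcal T$ the entrywise inner product, and define

$$g(\theta)=\big(E\{\boldsymbol\varphi(\boldsymbol u)\boldsymbol x^T\}-W^{-T},\ JE\{\boldsymbol\varphi(\boldsymbol u)\boldsymbol c^T\}\big)\in\mathcal T,\qquad P_W(S,T)=(\mu_1SW^TW,\ \mu_2T).$$

(For $\varphi_i=-\dot p_i/p_i$, this $g$ is the expected gradient of the negative log likelihood.) Since $\boldsymbol f=W\boldsymbol x$, rule (3) gives $h=-P_Wg$. The operator $P=P_{W^*}$ is symmetric and positive definite on $\mathcal T$.

**(Stationarity)** A direction $\delta=(S,T)\in\mathcal T$ changes the output by $\boldsymbol d=S\boldsymbol x+T\boldsymbol c$, and

$$\langle g(\theta),\delta\rangle=E\{\boldsymbol\varphi(\boldsymbol u)^T\boldsymbol d\}-\operatorname{tr}(SW^{-1}). \tag{A.1}$$

Because $\boldsymbol x=(W^*)^{-1}\boldsymbol e+B\boldsymbol c$, we have

$$\boldsymbol d=X\boldsymbol e+Y\boldsymbol c,\qquad X=S(W^*)^{-1},\quad Y=SB+T.$$

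Thus $d_i=X_{ii}e_i+r_i$, where $r_i=\sum_{j\ne i}X_{ij}e_j+(Y\boldsymbol c)_i$ has zero mean and is independent of $e_i$. Hence $E\{\varphi_i(e_i)d_i\}=X_{ii}$, and (A.1) vanishes at $\theta^*$ for every $\delta$. So $g(\theta^*)=0$ and $h(\theta^*)=0$.

**(Positivity)** Let $H$ be the derivative of $g$ at $\theta^*$ on $\mathcal T$. Differentiating (A.1) in a second direction $\delta'$, with corresponding $\boldsymbol d'$ and $X'$, gives

$$\langle H\delta',\delta\rangle=\sum_iE\{\dot\varphi_i(e_i)d_id_i'\}+\operatorname{tr}(XX'),$$

so $H$ is symmetric. By independence and zero means,

$$E\{\dot\varphi_i(e_i)d_i^2\}=(b_i-1)X_{ii}^2+a_iE\{r_i^2\},\qquad E\{r_i^2\}=\sum_{j\ne i}\sigma_j^2X_{ij}^2+E\{(Y\boldsymbol c)_i^2\}.$$

Therefore

$$\boxed{\ \langle H\delta,\delta\rangle=\sum_ib_iX_{ii}^2+\sum_{i<j}\big(a_i\sigma_j^2X_{ij}^2+2X_{ij}X_{ji}+a_j\sigma_i^2X_{ji}^2\big)+\sum_ia_iE\{(Y\boldsymbol c)_i^2\}.\ } \tag{A.2}$$

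By (6), all $a_i$ and $\sigma_i^2$ are positive. Each form in the middle sum has determinant $(1+\kappa_i)(1+\kappa_j)-1>0$, so it is positive definite. Since also $b_i>0$, (A.2) is nonnegative, and it vanishes only if $X=0$ and $Y\boldsymbol c=0$ almost surely. In that case $S=0$ and $T\boldsymbol c=0$, which forces $T=0$ because the rows of $T$ lie in $\mathcal C$. Thus $H$ is positive definite.

**(Convergence)** Since $g(\theta^*)=0$, we have $h(\theta^*+\delta)=-PH\delta+o(\|\delta\|)$. In the variable $z=P^{-1/2}\delta$, the mean field becomes

$$-Kz+o(\|z\|),\qquad K=P^{1/2}HP^{1/2}. \tag{A.3}$$

The operator $K$ is symmetric and positive definite, which proves the claim about eigenvalues. Let $\lambda>0$ be its least eigenvalue. Along the flow, $\frac{d}{dt}\|z\|^2\le-\lambda\|z\|^2$ in a small ball around $0$.

The iteration is $z\mapsto(I-K)z+o(\|z\|)$. If $\max(\mu_1,\mu_2)$ is small, then $\|K\|\le\|P\|\|H\|<2$, so $\|I-K\|<1$. Hence $\|z^{(t+1)}\|\le\rho\|z^{(t)}\|$ in a small ball, for some $\rho<1$. In both cases the ball is invariant and $z$ decays exponentially. ∎

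The first two sums in (A.2) are the Hessian form of standard ICA [3]. Squares corresponding to the third sum arise, case by case, in equations (A.11) and (A.12) of [10].

## B Proof of the Proposition

Identities (A.2) and (A.3) were derived without (6), and here all $a_i$ are positive. By (4), $Y=T-XV^*$. For $i\le M$, the $i$th row of $T$ ranges over $\mathcal C$. So $(Y\boldsymbol c)_i$ is an arbitrary linear function of $\boldsymbol c$, which can be chosen independently of $X$.

For $k>M$, put $\boldsymbol y=[X_{k1},\dots,X_{kM}]^T$. Then $(Y\boldsymbol c)_k=-\sum_{m\le M}y_m(V^*\boldsymbol c)_m$. Since $\boldsymbol f=\boldsymbol e-V^*\boldsymbol c$ at $\theta^*$,

$$\sum_{m\le M}\sigma_m^2y_m^2+E\{(Y\boldsymbol c)_k^2\}=\boldsymbol y^T\Sigma_a\boldsymbol y.$$

The terms of (A.2) for the pairs $(m,k)$ with $m\le M$, together with $a_kE\{(Y\boldsymbol c)_k^2\}$, therefore add up to

$$\sum_{m\le M}a_m\sigma_k^2\Big(X_{mk}+\frac{y_m}{a_m\sigma_k^2}\Big)^2+\frac{\boldsymbol y^TG_k\boldsymbol y}{\sigma_k^2}.$$

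The remaining pairs give forms with determinants $\gamma_{ij}$. Thus (A.2) is a sum of forms in separate variables. In the first case of the Proposition they are all positive definite, and the convergence step of Appendix A applies unchanged.

In the second case (A.2) takes a negative value, so $K$ has a negative eigenvalue. We use Chetaev's classical argument. Write $z=z_-+z_+$, where $z_-$ is the orthogonal projection onto the span of the eigenvectors of $K$ with negative eigenvalues. Let $\nu>0$ be the least absolute value of these eigenvalues, and put $q=\|z_-\|^2-\|z_+\|^2$. Where $q>0$ we have $\|z\|^2<2\|z_-\|^2$. On that part of a small ball, (A.3) gives

$$\dot q\ge2\nu\|z_-\|^2-o(\|z\|^2)\ge\nu q.$$

Every trajectory starting with $q>0$ must therefore leave the ball, and such starting points lie arbitrarily near $0$. ∎
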